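# Retrained Model Reference Gaussian Process Regression: Collapse and Lifetime in the Large-Data Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what becomes of an inverse model-based tracking controller that is repeatedly retrained on the noisy data it generates. We work in the limit of infinitely many samples per round, with bounded commands and inputs. For every plant with a positive continuous transition density, the controller converges to one that ignores the command, provided that the share of each past round in the training set tends to zero. This includes keeping all the data. We then determine the whole course of the collapse for single-input plants in Brunovsky form with a Gaussian disturbance of size $\sigma\to0$. Here the command has a positive Lipschitz density on an interval, the initial controller is accurate and regular, and each fit uses only the latest round. The closed loop acts as a saturation whose limits move inward according to an explicit law. They meet after $(\tau_*+o(1))/(\sigma^3\sqrt{2\log(1/\sigma)})$ rounds, where $\tau_*$ depends only on the command density. Finally, for any fixed number of rounds, we show that the input-saturated Gaussian process controller with fixed hyperparameters converges to this large-data recursion.

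## I. Introduction

Gaussian process regression (GPR) [1] can learn a function from data without a parametric model, which makes it attractive for the control of unknown plants. The model reference GPR (MR-GPR) controller of Kim, Chang, and Shim [2] regresses the applied input on the current and next states. It then evaluates this inverse model at the next state requested by a reference model. The analysis in [2], like the later one in [3], concerns a controller fitted once. For noisy states, [2] regularizes the regression and tests the result by simulation.

Refitting an inverse model to its own data has a long history in motor learning [4]. Sanger [5] showed that it can stall when the initial error is large. Convergence has been proved for linear maps [6] and, under restrictive conditions, for deterministic nonlinear maps [7]. A related iteration on finite Markov decision processes fits the full conditional law of the action. It can be suboptimal, but under additional conditions it stays near optimal when the noise is small [8]. Generative models trained on their own samples can collapse [9], and in linear regression models of this effect, accumulating the data keeps the error bounded [10].

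These results do not say whether a nonparametric inverse model that starts out exact remains useful when it is kept up to date on a slightly noisy plant. One fit is only slightly biased, by the shrinkage familiar from inverse calibration [11]. The question is whether this bias settles or accumulates, and at what speed.

In this paper, we answer this question for the large-data limit of retraining. With bounded commands and inputs and a positive continuous transition density, the controller eventually ignores the command unless some past round keeps a positive share of the training set. Our main result concerns single-input plants with a small Gaussian disturbance $\sigma$, retrained on the latest round only. Under regularity conditions on the command density and the initial controller, it gives the lifetime with its leading constant. For commands uniform on $[-1,1]$, the lifetime is
$$\frac{1+o(1)}{3\sigma^3\sqrt{2\log(1/\sigma)}}\quad\text{rounds}.$$
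To our knowledge, neither the collapse from an exact inverse nor this law has been established before.

The paper is organized as follows. Section II defines retraining and proves the collapse. Section III derives the lifetime and shows how retained data extend it. Section IV connects the recursion with finite-sample GPR. Section V works out an example, and Section VI concludes.

*Notation:* The stack of column vectors $a,b$ is $[a;b]$. The nearest-point map onto an interval or box $I$ is $\mathrm{sat}_I$, and $|I|$ is the length of an interval. We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ if also $Y\lesssim X$.

## II. System Description and Retrained Inverse Model-Based Control

Consider a plant with state $x\in\mathbb R^n$ and input $u$ in a compact box $\mathcal U\subset\mathbb R^m$. As in the numerical study of [2], the data come from independent one-step experiments. Let $y\in\mathbb R^d$ be the recorded next state, omitting any coordinates that merely copy coordinates of $x$. The reference model requests
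$$y=f_R(x,r):=\bar f(x)+r,$$
where $r$ is an external command. All functions are assumed measurable.

**Assumption 1.** The experiments satisfy the following.

(a) The recorded state $x$ has a law $\chi$ on a set $\mathcal X$. The command is independent of $x$ and has a density $\rho$ with compact support $\mathcal R$.

(b) Given $(x,r,u)$, the vector $y$ has a density $p(y|x,u)$ which, for each $x$, is positive and continuous in $(y,u)\in\mathbb R^d\times\mathcal U$.

Part (b) holds for any continuous plant with nondegenerate additive Gaussian process noise. It also holds when both recorded states carry independent nondegenerate Gaussian measurement noise, as in [2, Example 2], because $p$ is then a Gaussian mixture.

A controller is a map $\pi:\mathcal X\times\mathcal R\to\mathcal U$. In round $k=0,1,\dots$ we apply $u=\pi_k(x,r)$, and we let $P_k$ be the law of the record $(x,y,u)$. The training law is
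$$Q_0=P_0,\qquad Q_k=(1-\eta_k)Q_{k-1}+\eta_kP_k,\qquad \eta_k\in[0,1].\tag{1}$$
Thus $\eta_k=1$ keeps only the latest round, and $\eta_k=1/(k+1)$ keeps all rounds with equal shares.

With unlimited data, regression of $u$ on $[x;y]$ returns the conditional mean. If $\nu_k^x$ is the corresponding mixture of the laws of $\pi_0(x,r),\dots,\pi_k(x,r)$, the next controller is therefore
$$\pi_{k+1}(x,r)=c_k([x;f_R(x,r)]),\qquad c_k([x;y])=\frac{\int u\,p(y|x,u)\,\nu_k^x(du)}{\int p(y|x,u)\,\nu_k^x(du)}.\tag{2}$$
Section IV proves that (2) is the large-data limit of MR-GPR. The first step of the next proof adapts the shrinking convex hull argument for blurring mean shift [12].

**Theorem 1.** *Suppose that Assumption 1 holds and $\sum_k\eta_k=\infty$. For every initial controller $\pi_0$, there is a map $u_\infty:\mathcal X\to\mathcal U$ such that*
$$\lim_{k\to\infty}\ \sup_{r\in\mathcal R}\|\pi_k(x,r)-u_\infty(x)\|=0,\qquad\forall x\in\mathcal X.$$

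*Proof.* Fix $x$ and drop it from the notation. The function $p_r(u):=p(f_R(x,r)|x,u)$ is uniformly continuous on $\mathcal R\times\mathcal U$, with values in some $[p_-,p_+]\subset(0,\infty)$. Let $\nu_{k,r}$ be the probability measure proportional to $p_r\nu_k$. Its mean is $\pi_{k+1}(r)$, and
$$\kappa\nu_k\le\nu_{k,r}\le\nu_k/\kappa,\qquad\kappa:=p_-/p_+.$$
Let $\bar u_k$ be the mean of $\nu_k$, and let $V_k=\int\|u-\bar u_k\|^2d\nu_k$.

We first show that $\liminf V_k=0$. Put $S=\limsup_k\sup_r\|\pi_k(r)\|$. For each $\varepsilon>0$, only finitely many rounds use inputs of norm above $S+\varepsilon$. Their share in $\nu_k$ tends to zero because $\sum\eta_k=\infty$. Hence
$$\limsup_k\ \sup_r\int\|u\|^2d\nu_{k,r}\le S^2.$$
Choose $k_i\to\infty$ and $r_i$ with $\|\pi_{k_i+1}(r_i)\|\to S$. The variance of $\nu_{k_i,r_i}$ then tends to zero, and this variance is at least $\kappa V_{k_i}$.

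Next, uniform continuity gives a constant $K>0$ with
$$(p_r(u)-p_r(u'))^2\le p_-^2\left(\tfrac14+K\|u-u'\|^2\right).$$
Since
$$\pi_{k+1}(r)-\bar u_k=\frac{\int(u-\bar u_k)(p_r(u)-p_r(\bar u_k))\,d\nu_k}{\int p_r\,d\nu_k},$$
the Cauchy–Schwarz inequality gives $\|\pi_{k+1}(r)-\bar u_k\|^2\le V_k/2$ whenever $V_k\le1/(4K)$. In that case,
$$V_{k+1}\le\left(1-\frac{\eta_{k+1}}2\right)V_k,\qquad\|\bar u_{k+1}-\bar u_k\|\le\eta_{k+1}\sqrt{V_k}\le4\left(\sqrt{V_k}-\sqrt{V_{k+1}}\right).$$
The condition $V_k\le1/(4K)$ holds for some $k$, and thus for all later $k$. Hence $V_k\to0$, the means $\bar u_k$ converge, and $\pi_k$ converges uniformly to their limit. ∎

Theorem 1 applies to arbitrarily small noise and to an exact initial inverse, but it gives no time scale. We find the time scale next.

## III. Lifetime of the Retrained Controller

We turn to the plants of [2, Example 1], with a disturbance in the input channel.

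**Assumption 2.** The following hold with $m=d=1$.

(a) The state is measured exactly, $x_i^+=x_{i+1}$ for $i<n$, and
$$y=x_n^+=a(x)+b(x)u+\sigma w,$$
where $b(x)\ne0$, $\sigma>0$, and $w\sim\mathcal N(0,1)$ is independent of $(x,r)$.

(b) $\mathcal R=[-1,1]$, and $\rho$ is positive and Lipschitz on $\mathcal R$.

(c) Define the *response* $\Gamma_k(x,r):=a(x)+b(x)\pi_k(x,r)-\bar f(x)$. For each $x$, the initial response is nondecreasing and $1$-Lipschitz in $r$, and $|\Gamma_0(x,r)-r|\le\sigma$.

The closed loop is $x_n^+=\bar f(x)+\Gamma_k(x,r)+\sigma w$, so the ideal controller has response $r$. If its inputs lie in $\mathcal U$, it satisfies (c). In that case, so does the conditional mean fitted to open-loop inputs uniform on $\mathcal U$. Indeed, that response is the mean of $\mathcal N(r,\sigma^2)$ truncated to an interval containing $r$. The truncated law has second moment at most $\sigma^2$ about $r$, and the derivative of its mean is its variance divided by $\sigma^2$.

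For $z\in[-1,1]$, define
$$\Phi_+(z)=\int_z^1\left(\frac{\int_\zeta^1\rho}{\rho(\zeta)}\right)^2d\zeta,\qquad\Phi_-(z)=\int_{-1}^z\left(\frac{\int_{-1}^\zeta\rho}{\rho(\zeta)}\right)^2d\zeta.$$
There is a unique $z_*$ with $\Phi_+(z_*)=\Phi_-(z_*)=:\tau_*$. Put
$$z_\pm(\tau)=\Phi_\pm^{-1}(\min(\tau,\tau_*)),\qquad\omega=\sigma^3\sqrt{2\log(1/\sigma)}.\tag{3}$$
Our goal is to show that, when $\eta_k\equiv1$, the response $\Gamma_k$ is close to the saturation with limits $z_\pm(k\omega)$.

Through the proof of Theorem 2, Assumptions 1 and 2 hold, $\eta_k\equiv1$, and $\sigma$ is sufficiently small. The threshold on $\sigma$ and all implied constants depend only on $\rho$.

Fix $x$ and measure lengths in units of the noise:
$$L=1/\sigma,\qquad\ell=\log L,\qquad q(r)=\rho(r/L),\qquad T_k(r)=L\,\Gamma_k(x,r/L),\qquad|r|\le L.$$
Then $q\asymp1$, $\int q=L$, and $q$ is $O(1/L)$-Lipschitz. Conditional means commute with affine maps, so (2) becomes
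$$T_{k+1}(y)=\frac{\int T_k(r)\,e^{-(y-T_k(r))^2/2}q(r)\,dr}{\int e^{-(y-T_k(r))^2/2}q(r)\,dr},\qquad|y|\le L.\tag{4}$$
The plant no longer appears. The right side is the posterior mean of $X=T_k(r)$ given $X+w=y$, and its derivative is the posterior variance, as in Tweedie's formula [13]. Hence each $T_k$ is continuous and nondecreasing. The ranges $I_k=[\alpha_k,\beta_k]$ of the maps $T_k$ are nested subintervals of $[-L-1,L+1]$.

**Lemma 1.** *Each $T_k$ is $9\ell$-Lipschitz, and on $[-L,L]$,*
$$|T_{k+1}-\mathrm{sat}_{I_k}|\le3\sqrt\ell,\qquad|T_k-\mathrm{sat}_{I_k}|\le3\sqrt\ell.$$

*Proof.* The variance formula shows that $T_k$ is $(L+1)^2$-Lipschitz. Thus the image $\nu$ of $q\,dr$ under $T_k$ satisfies $\nu(dz)\gtrsim L^{-2}dz$ on $I_k$.

Suppose that $|I_k|\ge1$, and put $z_0=\mathrm{sat}_{I_k}(y)$. The posterior is proportional to $\psi\nu$, where
$$\psi(z)=e^{-(y-z_0)(z_0-z)-(z-z_0)^2/2}\le e^{-(z-z_0)^2/2},\qquad z\in I_k.$$
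Since $\psi\gtrsim1$ within $1/L$ of $z_0$, we have $\int\psi\,d\nu\gtrsim L^{-3}$. As $\nu$ has mass $L$, it follows that $\mathbb E[e^{(X-z_0)^2/2}|y]\lesssim L^4$. Jensen's inequality gives
$$\mathbb E[(X-z_0)^2|y]\le9\ell,$$
which is trivially true if $|I_k|<1$. This proves the Lipschitz bound for $T_{k+1}$ and the first inequality.

Applying the $1$-Lipschitz map $\mathrm{sat}_{I_{k+1}}$ to both terms of the first inequality gives the second one for $k+1$. The claims about $T_0$ follow from Assumption 2(c). ∎

By reflection, it suffices to follow the upper limit $\beta_k$. Define
$$M_k=L-\beta_k,\qquad v_k=\beta_k-\beta_{k+1},\qquad\delta_k(r)=\beta_k-T_k(r)\ge0,$$
$$Z_k(s)=\int e^{-s\delta_k-\delta_k^2/2}q\,dr,\qquad F_k=-Z_k',\qquad g_k=F_k/Z_k.$$
We omit the index when it is $k$. Under the normalized integrand of $Z(s)$, the function $\delta$ has mean $g(s)$ and variance $-g'(s)$. In particular, $g$ is nonincreasing. Recursion (4) reads
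$$v=g(M),\qquad\delta_{k+1}(\beta+s)=g(s)-v.\tag{5}$$

Call round $k$ *active* if $|I_k|\ge\ell$. The active rounds form an initial segment. Within $[-L,L]$, define the *plateau* $J=\{r\ge\beta\}$ and the *layer* $B=\{\beta-13\sqrt\ell\le r<\beta\}$.

In an active round, Lemma 1 gives $\delta\le3\sqrt\ell$ on $J$, $\delta\le16\sqrt\ell$ on $B$, and $\delta\ge10\sqrt\ell$ elsewhere. For $s\ge-3\sqrt\ell$, the complement of $J\cup B$ therefore contributes $O(L^{-17})$ to $Z(s)$, $F(s)$, and $Z''(s)$. We absorb it into the error terms without further mention. The Lipschitz bound also gives
$$\int\varphi(\delta)\,q\,dr\gtrsim\frac1\ell\int_0^\ell\varphi(t)\,dt\qquad\text{for all }\varphi\ge0.\tag{6}$$

Now consider an active round with $M\ge\sqrt L$, and note that $M\le2L$. Put
$$W=\int_Jq\,dr\asymp M,\qquad A=\int_J\delta\,dr,\qquad\epsilon=\frac{\sqrt\ell}M.$$
The number $A$ measures how far the plateau is from being flat. We have $Z(0)\le W(1+O(\epsilon))$, and $Z(M)\gtrsim1/(\ell M)$ by (6). Therefore
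$$Mv\le\Lambda:=\int_0^Mg\,ds=\log\frac{Z(0)}{Z(M)}\le3\ell.\tag{7}$$
Using (5) and the bound $\delta_{k+1}\le3\sqrt\ell$ on $[\beta_{k+1},\beta_k]$, we obtain
$$A_{k+1}=\int_0^M(g-v)\,ds+O(\sqrt\ell\,v)\le\Lambda-\frac{Mv}2.\tag{8}$$
Finally, $Mq/W=1+O(M/L)$ on $J$. Jensen's inequality on $J$ thus yields
$$\log\frac W{Z(M)}\le\frac1W\int_J\left(M\delta+\frac{\delta^2}2\right)q\,dr\le\left(1+O\!\left(\frac ML+\epsilon\right)\right)A,\qquad\Lambda\le\log\frac W{Z(M)}+O(\epsilon).\tag{9}$$

The next lemma shows that the plateau becomes flat early and stays flat.

**Lemma 2.** *There is $k_1=O(\ell L^2)$ with $M_{k_1}\le2\sqrt L$ such that every active round $k\ge k_1$ satisfies*
$$M\ge\sqrt L,\qquad A\lesssim\epsilon,\qquad Z(M)\gtrsim M,\qquad g(s)\lesssim\frac\epsilon{1+s}\quad(0\le s\le M).$$
*In particular, $v\lesssim\sqrt\ell/M^2$ in these rounds.*

*Proof.* If an inactive round is met while constructing $k_1$, we take that round as $k_1$.

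*Step 1: reaching $M\ge\sqrt L$.* While $M<\sqrt L$, inequality (6) gives
$$v\ge g(\sqrt L)\ge\frac{F(\sqrt L)}{Z(0)}\gtrsim\frac1{\ell L^{3/2}}.$$
So $M\ge\sqrt L$ first holds in a round $k_0=O(\ell L^2)$. By Lemma 1, $M_{k_0}\le\sqrt L+3\sqrt\ell$. The rest of the construction takes $O(\ell^7)$ rounds, during which $M\le2\sqrt L$ by (7).

*Step 2: reaching a flat plateau.* We claim that each active round $k>k_0$ satisfies
$$Mv\gtrsim\ell^{-6}\qquad\text{or}\qquad A_{k+1}\lesssim1/\ell.\tag{10}$$
For $0<s\le M_{k-1}$, let $\mathbb E_s$ be the expectation under the normalized integrand of $Z_{k-1}(s)$. By (7),
$$\mathbb E_se^{s\delta_{k-1}}=Z_{k-1}(0)/Z_{k-1}(s)\le L^3.$$
Thus $s\delta_{k-1}$ exceeds $3\ell+t$ with probability at most $e^{-t}$, and
$$|g_{k-1}'(s)|\le\mathbb E_s\delta_{k-1}^2\lesssim\ell^2/s^2.$$
By (5), $\delta_k$ is then $O(\ell^4/M^2)$-Lipschitz on $J'=[\beta+M/\ell,L]$. It also vanishes at $L$.

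If $\delta_k$ reaches $1/(\ell M)$ on $J'$, a change of variables gives
$$F(M)\gtrsim\frac{M^2}{\ell^4}\int_0^{1/(\ell M)}t\,dt\gtrsim\ell^{-6}.$$
Since $Z(M)\lesssim M$, the first alternative holds. Otherwise $Z(M)\ge(1-O(1/\ell))W$, and the second alternative follows from (8) and (9). This proves (10).

By (7) and (8), $0\le A_k\le3\ell$ for $k>k_0$. While $M\le2\sqrt L$, inequalities (8) and (9) give
$$A_{k+1}\le A_k-Mv/2+O(\ell^{3/2}L^{-1/2}).$$
The first alternative therefore lowers $A$ by at least a constant times $\ell^{-6}$. Hence the second alternative occurs within $O(\ell^7)$ rounds.

*Step 3: staying flat.* Consider any active round $k\ge k_0$ with $A_k\le1$. By (8) and (9), $Z(M)\gtrsim M$ and $A_{k+1}\lesssim A_k+\epsilon_k$. Using $\delta e^{-s\delta-\delta^2/2}\lesssim1/(1+s)$ on $B$, we get
$$g(s)\lesssim\frac AM+\frac\epsilon{1+s},\qquad0\le s\le M.\tag{11}$$
In particular, $\sqrt\ell\,v\lesssim\epsilon$. We also have $|g'|\le Z''/Z$ and $\int_0^Ms\delta^2e^{-s\delta}ds\le\min(1,M^2\delta^2)$. Integration by parts in (8) therefore gives
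$$A_{k+1}=\int_0^Ms|g'(s)|\,ds+O(\epsilon)\lesssim\frac1M\int_J\min(1,M^2\delta^2)\,dr+\epsilon.\tag{12}$$

Suppose that round $k+1$ is also active and that $A_{k+1}\le1$. By (5) and (11),
$$M_{k+1}\delta_{k+1}(\beta_k+s)\lesssim A_k+\frac{\sqrt\ell}{1+s},\qquad0\le s\le M_k.$$
Insert this in (12) for round $k+1$, and use $v_k\le1$ and $\int_0^\infty\min(1,\ell/s^2)\,ds=2\sqrt\ell$. We find a constant $K\ge1$, depending only on $\rho$, such that
$$A_{k+2}\le K(A_k^2+\epsilon_k).\tag{13}$$

Step 2 and the bound $A_{k+1}\lesssim A_k+\epsilon_k$ supply two consecutive rounds with $A\le1/(4K)$. By (13), this inequality persists in all later active rounds. Since $\epsilon_k\le2\epsilon_{k+2}$, we then have
$$\frac{A_{k+2}}{\epsilon_{k+2}}\le\frac12\,\frac{A_k}{\epsilon_k}+2K.$$
The ratio is initially at most $L$, so it stays below $5K$ after $O(\ell)$ more rounds. This defines $k_1$. The bound on $g$ follows from (11). ∎

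We next locate the transition inside the layer. Put $\lambda=\sqrt{2\log M}$, which lies in $[\sqrt\ell,2\sqrt\ell]$.

**Lemma 3.** *Every active round $k\ge k_1+3$ satisfies the following.*

*(a) $\delta(\beta-t)\ge\ell^2/M$ for $t\ge\ell^{1/4}$.*

*(b) $\delta(\beta-t)\le\ell^{-2}$ for $t\le\lambda-2$, and $\delta(\beta-t)\ge\sqrt\ell/4$ for $t\ge\lambda+2$.*

*(c) $\int_J\delta\min(1,M\delta)\,dr\lesssim1/M$.*

*Proof.* For active $k\ge k_1+1$, we have
$$\delta(\beta+s)\lesssim\frac\epsilon{1+s},\qquad0\le s\le M.\tag{14}$$
On $[\beta_{k-1},L]$, this follows from (5) and Lemma 2. On $[\beta_k,\beta_{k-1}]$, the Lipschitz bound adds at most $9\ell v_{k-1}\lesssim\epsilon$.

Let $0\le t\le3\sqrt\ell$. By (14), the plateau contributes $\asymp M$ to $Z(-t)$ and $O(A)$ to $F(-t)$. Write $t\delta-\delta^2/2=t^2/2-(\delta-t)^2/2$. Using the length of $B$ for the upper bounds and (6) for the lower bounds, we obtain
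$$M+\frac{e^{t^2/2}}\ell\lesssim Z(-t)\lesssim M+\sqrt\ell\,e^{t^2/2},\qquad\frac{e^{t^2/2}}\ell\lesssim F(-t)\lesssim\ell\,e^{t^2/2}.$$
Hence $g(-\ell^{1/4})\gtrsim e^{\sqrt\ell/2}/(\ell M)$ and $g(1-\lambda)\lesssim\ell e^{-\lambda}$.

For $t=\lambda+1$, the set $\{\delta\le t/2\}$ contributes $O(M+\sqrt\ell\,e^{3t^2/8})$ to $Z(-t)$. This is $o(e^{t^2/2}/\ell)$, so $g(-t)\ge t/3$. Altogether,
$$g(-\ell^{1/4})\ge\ell^3/M,\qquad g(1-\lambda)\le\ell^{-2},\qquad g(-1-\lambda)\ge\sqrt\ell/3.$$
Since $v\le1/M$ and $0\le\lambda_{k+1}-\lambda_k\le1/2$, equation (5) and monotonicity prove (a) and (b) for $k\ge k_1+2$.

For these rounds, split the layer at $t=\lambda\pm2$. Part (b) gives
$$Z(0)-Z(\ell)\le\int\min(1,\ell\delta)\,e^{-\delta^2/2}q\,dr\lesssim\ell A+\frac\lambda\ell+1+\sqrt\ell\,e^{-\ell/32}\lesssim1.$$
As $Z(\ell)\ge Z(M)\gtrsim M$, it follows that $\int_0^\ell g\,ds=\log(Z(0)/Z(\ell))\lesssim1/M$. By (5), we conclude that $\int_\beta^{\beta+\ell}\delta\,dr\lesssim1/M$ for $k\ge k_1+3$. On the rest of the plateau, (14) gives $\int M\delta^2dr\lesssim M\epsilon^2/\ell=1/M$. This proves (c). ∎

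We can now compute the speed of the upper limit. The layer tilts the plateau in one round, and this tilt lowers the limit in the next.

**Lemma 4.** *Every active round $k\ge k_1+4$ satisfies*
$$v=\frac{\lambda\,q(\beta)^2}{W^2}\left(1+O(\ell^{-1/4})\right).$$

*Proof.* Let $k\ge k_1+3$ be active, and put
$$D=\int_J\delta\,q\,dr,\qquad H(s)=\int_B\delta\,e^{-s\delta-\delta^2/2}q\,dr.$$
For $0\le s\le M$, we have $1-e^{-s\delta-\delta^2/2}\le\min(1,2M\delta)$ on $J$. Lemma 3(c) gives $F(s)=D+H(s)+O(1/M)$, and Lemma 2 gives $Z(s)=W+O(\sqrt\ell)$. Since $Wg=F+(W-Z)g$, we obtain
$$Wg(s)=D+H(s)+O\!\left(\frac1M+\frac\ell{M(1+s)}\right).\tag{15}$$
We always have $\delta e^{-M\delta}\le1/M$. By Lemma 3(a), this improves to $\ell^2e^{-\ell^2}/M$ outside a part of $B$ of length $\ell^{1/4}$. Thus $H(M)\lesssim\ell^{1/4}/M$, and (15) at $s=M$ becomes
$$Wv=D+O(\ell^{1/4}/M).\tag{16}$$

Subtract (16) from (15), multiply by $q(\beta+s)$, and integrate over $[0,M]$. The remaining interval $[\beta_{k+1},\beta_k]$ contributes only $O(M\sqrt\ell\,v)=O(1)$ to $WD_{k+1}$. By (5) and Fubini's theorem,
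$$WD_{k+1}=\int_Be^{-\delta^2/2}G(\delta)\,q\,dr+O(\ell^{1/4}),\qquad G(\delta):=\int_0^M\delta e^{-s\delta}q(\beta+s)\,ds.$$
Here $G\lesssim1$, and the Lipschitz bound on $q$ gives $G(\delta)=q(\beta)+O(e^{-M\delta}+1/(L\delta))$.

Write $r=\beta-t$. By Lemma 3, the integrand equals $q(\beta)^2+O(\ell^{-2})$ for $\ell^{1/4}\le t\le\lambda-2$, and it is $O(e^{-\ell/32})$ for $t\ge\lambda+2$. The rest of $B$ has length $O(\ell^{1/4})$. Therefore
$$W_kD_{k+1}=\lambda_kq(\beta_k)^2+O(\ell^{1/4}).$$
Insert this in (16) for round $k+1$. The claim follows because $\lambda\ge\sqrt\ell$, and because $W$, $\lambda$, and $q(\beta)$ change by factors $1+O(1/M)$ in one round. ∎

Summing these steps gives the main result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $\eta_k\equiv1$. There are $C,\sigma_0>0$, depending only on $\rho$, such that for $\sigma<\sigma_0$,*
$$\left|\Gamma_k(x,r)-\mathrm{sat}_{[z_-(k\omega),\,z_+(k\omega)]}(r)\right|\le\frac C{(\log(1/\sigma))^{1/4}}$$
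*for all $k\ge0$, $x\in\mathcal X$, and $r\in[-1,1]$. For each $x$, the first round in which the range of $\Gamma_k(x,\cdot)$ is shorter than $\sigma\log(1/\sigma)$ is*
$$k_*=\frac{\tau_*+O\big((\log(1/\sigma))^{-1/4}\big)}{\sigma^3\sqrt{2\log(1/\sigma)}}.$$

*Proof.* Set $\Phi_+=0$ to the right of $1$, and $\Phi_-=0$ to the left of $-1$. Let $k\ge k_1+4$ be active. On $[\beta_{k+1}/L,\beta_k/L]$, we have
$$|\Phi_+'|=\left(\frac W{Lq(\beta)}\right)^2(1+O(1/M)).$$
Lemma 4 thus gives
$$\Phi_+(\beta_{k+1}/L)-\Phi_+(\beta_k/L)=L^{-3}\lambda_k\left(1+O(\ell^{-1/4})\right).$$
This increment is always $\asymp\omega$. Once $M_k\ge L/\ell$, it equals $\omega(1+O(\ell^{-1/4}))$.

Since $\Phi_+(z)\asymp(1-z)^3$, the active rounds with $M_k<L/\ell$ contribute $O(\ell^{-3})$ to both $\Phi_+(\beta_k/L)$ and $k\omega$. This includes the first $k_1+4=O(\ell L^2)$ rounds. Consequently, as long as all rounds before $k$ are active,
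$$\Phi_+(\beta_k/L)=k\omega\left(1+O(\ell^{-1/4})\right)+O(\ell^{-3}).$$
As $\Phi_+$ is bounded, there is a first inactive round, which is $k_*$. Taking cube roots, and repeating the argument for the lower limit, we find for $k\le k_*$ that
$$\Phi_+^{1/3}(\beta_k/L)=(k\omega)^{1/3}+O(\ell^{-1/4}),\qquad\Phi_-^{1/3}(\alpha_k/L)=(k\omega)^{1/3}+O(\ell^{-1/4}).\tag{17}$$

On $(-1,1)$, the functions $-\Phi_+^{1/3}$ and $\Phi_-^{1/3}$ have derivatives $\asymp1$. At $k=k_*$, the two arguments in (17) differ by less than $\ell/L$. Hence both equal $z_*+O(\ell^{-1/4})$, and $k_*\omega=\tau_*+O(\ell^{-1/4})$.

It follows from (17) that, for $k\le k_*$,
$$\beta_k/L=z_+(k\omega)+O(\ell^{-1/4}),\qquad\alpha_k/L=z_-(k\omega)+O(\ell^{-1/4}).$$
The same holds for $k>k_*$ because the ranges are nested. Lemma 1 completes the proof. ∎

In the time $\tau=k\omega$, the upper limit obeys
$$\frac{dz_+}{d\tau}=-\left(\frac{\rho(z_+)}{\mathbb P(r>z_+)}\right)^2,\qquad0<\tau<\tau_*.$$
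Its speed is thus the squared hazard rate of the command. Retaining the initial data changes the time scale, as the next result shows.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold with $\sigma\le1$, and that round $0$ has share $\theta_k=\prod_{j=1}^k(1-\eta_j)>0$ in $Q_k$. Then, with $C$ depending only on $\rho$,*
$$|\Gamma_{k+1}(x,r)-r|\le\sigma\sqrt{2\log\frac C{\sigma\theta_k}},\qquad\forall x\in\mathcal X,\ r\in[-1,1].$$

*Proof.* Now $T_{k+1}(y)$ is the posterior mean for a prior $\nu$ of mass $L$ that dominates $\theta_k$ times the image of $q\,dr$ under $T_0$. Since $|T_0(r)-r|\le1$, we have $\int e^{-(y-z)^2/2}\nu(dz)\gtrsim\theta_k$ for $|y|\le L$. Thus $\mathbb E[e^{(X-y)^2/2}|y]\lesssim L/\theta_k$, and Jensen's inequality gives the claim. ∎

If all data are kept, then $\theta_k=1/(k+1)$. A response error $\varepsilon$ then needs at least a constant times $\sigma e^{\varepsilon^2/(2\sigma^2)}$ rounds, although collapse still occurs by Theorem 1. If $\inf_k\theta_k>0$, the error stays $O(\sigma\sqrt{\log(1/\sigma)})$ forever as $\sigma\to0$. So the condition $\sum\eta_k=\infty$ cannot be dropped from Theorem 1.

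## IV. Retrained Model Reference-Gaussian Process Regression

We return to the general setting of Assumption 1 and use finite data. Let $\hat\pi_0=\pi_0$. In round $j$, we run $N$ new experiments with the controller $\hat\pi_j$.

The dataset $\mathcal D_k$ contains the first $N_{kj}$ records of each round $j\le k$. These counts are deterministic. As $N\to\infty$, we require that $N_k:=\sum_jN_{kj}\to\infty$ and that $N_{kj}/N_k$ tends to the share of $P_j$ in (1).

For each input coordinate, we use the regularized posterior mean proposed in [2] for noisy data:
$$\mu_{\mathcal D_k}(\xi)=\mathbf k(\xi)^T(\mathbf K+\gamma I)^{-1}\mathbf u,\qquad\xi=[x;y].$$
Here $\mathbf k$ and $\mathbf K$ are the kernel vector and Gram matrix of a squared exponential kernel, and $\mathbf u$ lists the recorded inputs. The kernel hyperparameters and $\gamma>0$ are fixed. The retrained MR-GPR controller is
$$\hat\pi_{k+1}(x,r)=\mathrm{sat}_{\mathcal U}\big(\mu_{\mathcal D_k}([x;f_R(x,r)])\big).\tag{18}$$

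We use three known properties of the reproducing kernel Hilbert space $\mathcal H$ of this kernel on $\mathbb R^{n+d}$.

**Lemma 5.** *(a) [1, Ch. 6] Each coordinate of $\mu_{\mathcal D_k}$ minimizes $\sum_i(u_i-\psi(\xi_i))^2+\gamma\|\psi\|_{\mathcal H}^2$ over $\psi\in\mathcal H$.*

*(b) [14, Lemma 4.5] On a fixed cube, the unit ball of $\mathcal H$ has an $\varepsilon$-net in the supremum norm with log-cardinality $O(\log^{n+d+1}(1/\varepsilon))$ as $\varepsilon\to0$.*

*(c) [15, Theorem 4.63] $\mathcal H$ is dense in $L^2$ of every probability measure on $\mathbb R^{n+d}$.*

**Theorem 3.** *Under Assumption 1 and the sampling scheme above, the controllers (18) and (2) satisfy, for each fixed $k$,*
$$\iint\|\hat\pi_k(x,r)-\pi_k(x,r)\|^2\rho(r)\,dr\,\chi(dx)\to0\quad\text{in probability as }N\to\infty.$$

*Proof.* We apply the standard consistency argument for regularized least squares inductively. The claim is trivial for $k=0$. Assume it for all $j\le k$, and fix one input coordinate.

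Let $\hat P_j$ be the law of a record under $\hat\pi_j$, and let $\tilde Q=\sum_j(N_{kj}/N_k)\hat P_j$. Write $\mathcal E(\psi)$, $\tilde{\mathcal E}(\psi)$, and $\hat{\mathcal E}(\psi)$ for the mean of $(u-\psi(\xi))^2$ under $Q_k$, $\tilde Q$, and the empirical law of $\mathcal D_k$, respectively.

Comparison with $\psi=0$ in Lemma 5(a) gives $\|\mu_{\mathcal D_k}\|_{\mathcal H}\le K\sqrt{N_k}$ for a constant $K$. Let $\mathcal G$ consist of the saturated functions from this ball, together with one fixed $\psi_0\in\mathcal H$. This class is uniformly bounded. We claim that
$$\sup_{\psi\in\mathcal G}|\hat{\mathcal E}(\psi)-\mathcal E(\psi)|\to0\quad\text{in probability}.\tag{19}$$

By Scheffé's lemma, $u\mapsto p(\cdot|x,u)$ is continuous in $L^1$. The induction hypothesis and bounded convergence give
$$\iint\Big(\|\hat\pi_j-\pi_j\|+\|p(\cdot|x,\hat\pi_j)-p(\cdot|x,\pi_j)\|_{L^1}\Big)\rho\,dr\,d\chi\to0$$
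in probability. Hence $\sup_{\mathcal G}|\tilde{\mathcal E}-\mathcal E|\to0$, and the $\xi$-marginal of $\tilde Q$ converges in total variation to that of $Q_k$, both in probability.

Choose a cube that contains $\xi$ with $Q_k$-probability above $1-\varepsilon$. By Lemma 5(b), $\mathcal G$ has an $\varepsilon$-net on this cube with log-cardinality $O(\log^{n+d+1}N_k)$. Given the earlier rounds, the records of round $j$ are independent with law $\hat P_j$. For a fixed bounded function, Hoeffding's inequality bounds the probability that its sum over these records deviates from its conditional mean by $\varepsilon N_k$. The bound is $2e^{-K'\varepsilon^2N_k}$, where $K'>0$ depends only on a bound for the function.

Apply this to the indicator of the cube and to the losses of the net restricted to the cube. A union bound gives $\sup_{\mathcal G}|\hat{\mathcal E}-\tilde{\mathcal E}|=O(\varepsilon)$ with probability tending to one. This proves (19).

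Saturation does not increase the loss. Thus Lemma 5(a) and (19) give
$$\mathcal E(\mathrm{sat}\,\mu_{\mathcal D_k})\le\mathcal E(\psi_0)+o_{\mathbb P}(1).$$
Since $\mathcal E(\psi)-\mathcal E(c_k)=\|\psi-c_k\|_{L^2(Q_k)}^2$ and $\psi_0$ is arbitrary, Lemma 5(c) shows that $\mathrm{sat}\,\mu_{\mathcal D_k}\to c_k$ in $L^2(Q_k)$, in probability.

Finally, $p>0$ and $r$ has a density. The law of the query $[x;f_R(x,r)]$ is therefore absolutely continuous with respect to the $\xi$-marginal of $Q_k$. As the functions are bounded, the convergence also holds under the query law. This is the claim for $k+1$. ∎

The order of limits matters: $N\to\infty$ is taken for fixed $k$ and $\sigma$. Theorem 3 gives no rate. The required $N$ may be very large for small $\sigma$, because commands on the plateau query the regression far in the tail of its data.

## V. Illustrative Example

We evaluate the results in closed form for the inverted pendulum of [2], with an added disturbance. It has the form
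$$x_1^+=x_2,\qquad x_2^+=a(x)+bu+\sigma w.$$
The reference model has $\bar f=0$, and $r$ is the angle requested two steps ahead. Let $r$ be uniform on $[-1,1]$ and let $\mathcal U$ contain the ideal inputs. We start from the ideal controller and retrain on the latest round.

Here $\Phi_\pm(z)=(1\mp z)^3/3$, so $z_*=0$ and $\tau_*=1/3$. By Theorem 2, the largest mean angle that can be commanded after $k$ rounds is
$$\max\left\{0,\ 1-\sigma\left(3k\sqrt{2\log(1/\sigma)}\right)^{1/3}\right\}+o(1)$$
as $\sigma\to0$. Mass, length, and friction play no role. Half of the range is lost after one eighth of the lifetime. Commands within the remaining range are still followed up to $O(\sigma\sqrt{\log(1/\sigma)})$ by Lemma 1, so a test with small commands would reveal little until near the end.

For comparison, suppose that at each $x$ the least-squares fit is restricted to be affine in $y$. Then $\Gamma_k(x,r)=h_kr$, where
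$$h_0=1,\qquad h_{k+1}=\frac{h_k^2}{h_k^2+3\sigma^2}.$$
The map on the right is increasing, and $h_1<h_0$. If $12\sigma^2\le1$, then $h_k$ decreases to the larger fixed point
$$\frac{1+\sqrt{1-12\sigma^2}}2=1-O(\sigma^2).$$
At small noise, the affine fit therefore tracks well forever. The nonparametric fit collapses because it is flexible enough to learn where its own data end.

## VI. Conclusion

We studied the MR-GPR controller under retraining on its own noisy data, in the large-data limit. With bounded commands and inputs and a positive continuous transition density, it loses all dependence on the command whenever the share of every past round vanishes. For single-input Brunovsky plants satisfying Assumption 2 and retrained on the latest round, we found the small-noise course of this loss and the lifetime with its leading constant. For these plants, keeping a fixed share of the initial data prevents the loss at small noise. The sharp lifetime with several inputs, with accumulated data, or with a fixed sample size is not determined here.
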